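# One Shot Is Local: Limits of Cryptography for Private Reporting with Drop Outs

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable local differential privacy adds a setup phase and cryptography to randomized response (RR), while each user still sends one message to one server. The classical lower bounds for local privacy do not cover such protocols. We prove bounds that do, for any input-independent setup and any cryptography. We assume $\epsilon\le1$ and privacy against non-uniform circuits. Each of $n$ users drops out independently with probability $p$.

First, for $p\le 1/2$ and $m$ malicious users, the optimal $\ell_1$ error of a $k$-bin histogram is
$$\Theta\Big(m+\min\Big\{n,\ \tfrac{k}{\epsilon}\sqrt{1+m+pn}\Big\}\Big),$$
provided the second term exceeds a fixed constant per bin. The lower bound needs no collusion. The matching protocol uses a trusted setup.

Second, RR is complete for protocols that remain private when the server colludes with all other users. On i.i.d. inputs from a finite family $\mathcal P$, any such protocol can be simulated by one-bit RR with $O(n\min\{n,1/p\}\log|\mathcal P|)$ users. The simulation fools efficient tests up to a small constant advantage, but it need not run in polynomial time. Without collusion, the same holds for families whose densities relative to a common distribution are at most $(1-p/2)/(1-p)$.

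## 1 Introduction

Local differential privacy (LDP) is attractive because a user trusts nobody and can leave after sending one message. The price is accuracy. A count over $n$ users has error $\Theta(\sqrt n/\epsilon)$, and $m$ malicious users can add error $\Theta(m/\epsilon)$ [10]. The Verity protocol of Bell-Clark et al. [5] uses a setup phase and encrypted noise to remove this amplification. It keeps one-shot reports and has error $\tilde O(m+\sqrt n/\epsilon)$.

That work regards the remaining $\sqrt n/\epsilon$ as inherent, citing the LDP lower bounds [4, 8, 14]. However, those bounds assume statistical privacy and no setup. After a setup, users can hold shares of a *single* noise sample, and the error falls to $O(1/\epsilon)$ if everyone reports. They can even evaluate arbitrary functions with one message each [2, 15]. So how much can cryptography do for one-shot users?

We show that the answer is governed by drop outs. A server that can decode when some reports are missing can also decode many different subsets of the reports it holds. Comparing the results isolates each user's contribution, which must therefore be private by itself.

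**Security Model.** The lower bounds allow any input-independent setup, including a trusted dealer. They require only computational privacy against semi-honest parties, with non-uniform distinguishers and $\epsilon\le1$. *Server privacy* protects a user from the server alone. *Local privacy* protects a user from the server together with all other users. We write
$$\Lambda=\min\{n,\,1/p\}.$$

### Our Contributions

**Histograms: The Optimal Error.** Theorem 9 proves the error formula in the abstract, for $p\le1/2$ and per-bin error above a constant. The lower bound assumes only server privacy. The upper bound is a protocol, *Ballast*, that is verifiable and locally private against unbounded adversaries, given a trusted setup. Thus the error of Verity is optimal up to logarithms at any constant drop-out rate in $(0,1/2]$. Its noise term can be reduced when drop outs and corruptions are rare.

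**General Tasks: RR Is Complete.** Theorem 7 turns any locally private one-shot protocol into a protocol, *Echo*, in which each user sends one RR bit. Echo uses no cryptography and no correlated randomness. On i.i.d. inputs, efficient tests distinguish the two outputs with only a small constant advantage.

- Echo needs $O(n\Lambda\log|\mathcal P|)$ users for a finite family $\mathcal P$ of distributions. Neither factor can be removed.
- It needs $O((n\Lambda)^2\log|\mathcal X|)$ users for all distributions on a domain $\mathcal X$.
- With hidden queries and verified noise, it inherits the original protocol's tolerance to input poisoning (Corollary 10).

These bounds concern the number of users, not running time. They imply that superpolynomial lower bounds for non-interactive LDP hold against all cryptography in this model, for tasks whose success can be tested efficiently.

**Without Collusion.** The finite-family simulation also holds under server privacy alone, if the densities in $\mathcal P$ relative to some base distribution are at most $(1-p/2)/(1-p)$. For example, finding the one coordinate out of $d$ that has bias $a\le p/2$ takes $\Omega(pd/(a\epsilon)^2)$ users. A trusted curator needs a number logarithmic in $d$.

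## 2 Background

Throughout, $0<\epsilon\le1$, and $c,C$ denote positive absolute constants that may change between uses. For a function $f$ and a signed measure $v$ on a finite set, $\langle f,v\rangle=\sum_x f(x)v(x)$.

### 2.1 Randomized Response

Let $c_\epsilon=\tanh(\epsilon/2)\ge\epsilon/3$. Given a query $f:\mathcal X\to[-1,1]$, RR [25] on input $x$ outputs a sign with mean $c_\epsilon f(x)$. This is $\epsilon$-LDP because $(1+c_\epsilon)/(1-c_\epsilon)=e^\epsilon$. A distribution $F$ over queries defines the seminorm
$$\|v\|_F=\big(\mathbb E_{f\sim F}\langle f,v\rangle^2\big)^{1/2}.$$

### 2.2 Computational Privacy

Fix a size parameter $s$, at least a large constant, and a slack $\eta\in(0,1)$.

**Definition 1.** Random strings $Z,Z'$ are *$(\epsilon,\eta)$-close* if every Boolean circuit $A$ of size at most $C_0s/\eta^2$ satisfies
$$\Pr[A(Z)=1]\le e^\epsilon\Pr[A(Z')=1]+\eta,$$
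and likewise with $Z,Z'$ exchanged. Here $C_0$ is a sufficiently large constant.

Standard computational differential privacy [21] gives this for all polynomially bounded $s$ and $1/\eta$, once the security parameter is large. Statistical $(\epsilon,\eta)$-privacy gives it for every $s$.

A *probe* is a circuit of size at most $10s$ with values in $\{-1,0,1\}$. Let $\mathcal G$ be the convex hull of the probes and their negations. The next lemma is a form of the dense model theorem [21, 23].

**Lemma 1.** *If $Z,Z'$ are $(\epsilon,\eta)$-close, there is a function $\ell$ with values in $[e^{-\epsilon},e^\epsilon]$ such that*
$$\big|\mathbb E\,g(Z')-\mathbb E\,\ell(Z)g(Z)\big|\le6\eta\qquad\text{for all }g\in\mathcal G .$$
*In particular, $|\ell-1|\le2\epsilon$.*

*Proof.* Let $\lambda(u)=e^\epsilon u^+-e^{-\epsilon}u^-$, so that $\max_\ell\mathbb E\,\ell(Z)g(Z)=\mathbb E\,\lambda(g(Z))$. By the minimax theorem and the symmetry of $\mathcal G$, it suffices to show $\mathbb E\,g(Z')\le\mathbb E\,\lambda(g(Z))+6\eta$ for each $g\in\mathcal G$.

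Sample $\lceil\eta^{-2}\rceil$ signed probes from the convex combination defining $g$, and let $\tilde g$ be their average. Then $\mathbb E|\tilde g(z)-g(z)|\le\eta$ for every $z$. Every threshold of $\tilde g$ is a circuit covered by Definition 1. Integrating over thresholds gives
$$\mathbb E\,\tilde g^+(Z')\le e^\epsilon\,\mathbb E\,\tilde g^+(Z)+\eta,\qquad \mathbb E\,\tilde g^-(Z')\ge e^{-\epsilon}\,\mathbb E\,\tilde g^-(Z)-\eta .$$
Subtract these inequalities. Since $\lambda$ is $e$-Lipschitz, replacing $\tilde g$ by $g$ costs at most $(1+e)\eta$ more. ∎

### 2.3 Influences

**Lemma 2.** *Let $S\subseteq[n]$ contain each $i$ independently with probability $\pi_i$. For a $[0,1]$-valued function $G$, put $d_i=\mathbb E[G(S\cup i)-G(S\setminus i)]$. Then $\sum_i\pi_i(1-\pi_i)d_i^2\le1/4$.*

*Proof.* The variables $\mathbf 1[i\in S]-\pi_i$ are centered and orthogonal. Each has variance $\pi_i(1-\pi_i)$ and covariance $\pi_i(1-\pi_i)d_i$ with $G$. Apply Bessel's inequality and $\operatorname{Var}G\le1/4$. ∎

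## 3 Problem Overview

### 3.1 Problem Setting

User $i\in[n]$ holds $x_i$ in a finite domain $\mathcal X$ with $|\mathcal X|\ge2$. A *one-shot protocol* $\Pi$ has three phases.

- **Setup.** Strings $\omega_0,\omega_1,\dots,\omega_n$ are drawn from an arbitrary joint distribution, independently of the inputs. The server gets $\omega_0$ and user $i$ gets $\omega_i$. These strings include all coins. They may come from a dealer or be the parties' views of an interactive protocol.
- **Reporting.** User $i$ computes $y_i=\mathsf{Enc}_i(x_i,\omega_i)$. Each honest user drops out independently with probability $p\in[0,1)$. Let $S$ be the set of users whose messages arrive.
- **Aggregation.** The server outputs $\mathsf{Dec}(\omega_0,S,y_S)$. This is defined for every $S$, possibly as a failure symbol.

The encoders and decoder have total circuit size at most $s$. Verity has this form.

We write $\Pi(P)$ for the output of an honest execution on i.i.d. inputs from $P$. A *test* is a Boolean circuit of size at most $s$ applied to the output. We take $s$ large enough that a test can compare an output coordinate with a constant. Let $\operatorname{dist}_\Pi(P,Q)$ be the largest advantage of a test in distinguishing $\Pi(P)$ from $\Pi(Q)$.

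### 3.2 Security Model

Privacy must hold for every drop-out pattern, in particular when nobody drops out.

- **Server Privacy.** For any two datasets differing in one input, the two distributions of $(\omega_0,y_1,\dots,y_n)$ are $(\epsilon,\eta)$-close.
- **Local Privacy.** For every $i$ and any two values of $x_i$, the two distributions of $(\omega_0,(\omega_j)_{j\in[n]\setminus i},y_i)$ are $(\epsilon,\eta)$-close.

We always assume $\eta\le1/(144n)$.

**Malicious Users.** For histograms, $\mathcal X=[k]$, and the target is the histogram of the true inputs of the users in $S$. Up to $m$ users, chosen before the setup, may collude, send arbitrary reports, or drop out. A protocol has *error $\Delta$* if, for every dataset and every such adversary, its output is within $\ell_1$ distance $\Delta$ of the target with probability at least $2/3$.

| Protocol | Setup | Privacy | Error of a count |
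|---|---|---|---|
| RR [10, 25] | None | Local, statistical | $O((m+\sqrt n)/\epsilon)$ |
| Verity [5] | User with server | Local, computational | $\tilde O(m+\sqrt n/\epsilon)$ |
| Ballast | Trusted | Local, statistical | $O(m+\sqrt{1+m+pn}/\epsilon)$ |
| Any one-shot protocol | Any | Server, computational | $\Omega(m+\sqrt{1+m+pn}/\epsilon)$ |

Table 1: The case $k=2$, for $p\le1/2$ and $C\le\sqrt{1+m+pn}/\epsilon\le n$.

## 4 Ballast: Histograms

### 4.1 Technical Intuition

Ballast draws $n+1$ noise values that sum to zero. Each user's report carries one of them, and nobody receives the extra one. A coalition that knows all other users' noise still faces two unknown values, which protects the remaining user. The noise in the arriving reports cancels, apart from the extra value and the values of missing users.

As in Verity, users cannot see their own noise, so they cannot choose to drop out on the basis of it.

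### 4.2 Workflow

Fix an integer $q>2n+200k\sqrt n/\epsilon$. Embed the set $\mathbb Z_q^k$ in a field $\mathbb F$ with $|\mathbb F|\ge20n$. Let $e_a$ denote the $a$-th standard basis vector.

**Setup Phase.** Independently for each of the $k$ coordinates, the dealer draws integers $u_0,\dots,u_n$ with probability proportional to
$$\exp\Big(-\frac\epsilon4\sum_{i=0}^n|u_i|\Big)\cdot\mathbf 1\Big[\sum_{i=0}^nu_i=0\Big].$$
This defines vectors $\nu_0,\dots,\nu_n\in\mathbb Z^k$.

For each user $i$, the dealer gives the server a uniform mask $b_i\in\mathbb Z_q^k$ and a uniform polynomial $\tau_i$ of degree at most $k$ over $\mathbb F$. The user receives the $k$ tokens
$$\big(w_{i,a},\ \tau_i(w_{i,a})\big),\qquad w_{i,a}=e_a+\nu_i+b_i \bmod q,\quad a\in[k].$$

**Reporting Phase.** User $i$ sends the token for $a=x_i$.

**Aggregation Phase.** The server accepts a pair $(w,t)$ from user $i$ if $t=\tau_i(w)$. It sums $w-b_i$ over the accepted pairs and lifts each coordinate to $(-q/2,q/2]$.

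## 5 Echo: General Tasks

### 5.1 Technical Intuition

Echo makes no attempt to imitate the messages of $\Pi$. It learns a synthetic population $\hat Q$ that $\Pi$ cannot tell from the real one, and then the server runs $\Pi$ by itself on that population. This works because the behavior of $\Pi$ is controlled by a single seminorm $\|\cdot\|_F$ (Theorem 4). RR on random queries from $F$ learns a population in that seminorm.

### 5.2 Workflow

Echo has $N$ users. Its parameters are the query distribution $F$ of Theorem 4 and a finite set $\mathcal N$ of candidate distributions.

**Reporting Phase.** The server draws independent queries $f_1,\dots,f_N\sim F$. User $j$ sends a sign $z_j$ with mean $c_\epsilon f_j(x_j)$.

**Aggregation Phase.** The server chooses $\hat Q\in\mathcal N$ to minimize
$$R(Q)=\|Q\|_F^2-\frac{2}{c_\epsilon N}\sum_{j=1}^Nz_j\langle f_j,Q\rangle .$$
It then samples $\Pi(\hat Q)$, simulating the setup, the users and the drop outs.

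Echo is non-interactive and statistically $\epsilon$-LDP.

## 6 Drop Out Attacks by the Server

We first bound the total influence of the users on a fixed dataset. Privacy alone gives $O(\epsilon n)$. At a constant drop-out rate we obtain $O(\epsilon\sqrt n)$, as for RR.

**Lemma 3.** *Let $\Pi$ be server-private. For each set $S$, let $T_S$ be a convex combination of tests. Define $\Psi(x)=\mathbb E\,T_S(\mathsf{Dec}(\omega_0,S,y_S))$ for an execution on dataset $x$. If each $x^{(i)}$ differs from $x$ at most in position $i$, then*
$$\sum_{i=1}^n|\Psi(x^{(i)})-\Psi(x)|\le2\epsilon\sqrt{n\Lambda}+6n\eta .$$

*Proof.* Given a view $Z=(\omega_0,y_1,\dots,y_n)$, put $G(S)=T_S(\mathsf{Dec}(\omega_0,S,y_S))$. Let $d_i(Z)$ be its influences for $\pi_i=1-p$. Each $d_i$ is an average of probes, so $d_i\in\mathcal G$. Moreover,
$$\mathbb E_S\,G(S)=\mathbb E_S\,G(S\setminus i)+(1-p)\,d_i(Z).\tag{1}$$
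Because the protocol is one-shot, the first term on the right does not depend on $x_i$. With $Z$ the view on $x$, Lemma 1 therefore gives
$$|\Psi(x^{(i)})-\Psi(x)|\le2\epsilon(1-p)\,\mathbb E|d_i(Z)|+6\eta .$$
Lemma 2 and $|d_i|\le1$ imply $(1-p)^2\sum_id_i^2\le\Lambda$ for every view. Sum over $i$ and apply Cauchy–Schwarz. ∎

Echo needs more: one family of queries must work for many input distributions at once. A colluding server can try out a distribution $Q$ by re-encoding the other users' inputs. A server acting alone can do the same by *rejection sampling*, keeping each report with a probability that depends on its sender's input. This is a valid attack, because privacy must hold against a distinguisher who knows the other inputs.

**Theorem 4.** *Suppose that one of the following holds.*

*(a) $\Pi$ is locally private, and $\mathcal U$ is the set of all distributions on $\mathcal X$.*

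*(b) $\Pi$ is server-private, $B$ is any distribution on $\mathcal X$, and $\mathcal U=\{Q:(1-p)Q\le(1-p/2)B\text{ pointwise}\}$.*

*Then there is a distribution $F$ over queries such that, for all $P,P'\in\mathcal U$,*
$$\operatorname{dist}_\Pi(P,P')\le3\epsilon\sqrt{n\Lambda}\;\|P-P'\|_F+12n\eta .$$

*Proof.* **The queries.** For each user $i$ we define a random context $\xi$ and views $Z_{i,\xi,x}$, one for each value $x$ of $x_i$.

- In case (a), $\xi$ is empty and $Z_{i,\xi,x}$ is the view of the coalition against $i$.
- In case (b), $\xi\sim B^{n-1}$ lists the other inputs and $Z_{i,\xi,x}$ is the server's view.

Fix $x_0\in\mathcal X$. Apply Lemma 1 with $Z=Z_{i,\xi,x_0}$ and $Z'=Z_{i,\xi,x}$ to obtain $\ell_{i,\xi,x}$. To sample from $F$, draw a uniform $i$, a context $\xi$ and a view $z\sim Z_{i,\xi,x_0}$, and output
$$f(x)=\frac{\ell_{i,\xi,x}(z)-1}{2\epsilon}\in[-1,1].$$

**Emulating a distribution.** Fix a test $T$ and $Q\in\mathcal U$. In case (a), set $B=Q$ for the rest of the proof; this does not affect $F$. Draw all inputs independently from $B$. Put each user $j$ in $S$ independently with probability
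$$\pi(x_j)=(1-p)\,Q(x_j)/B(x_j)\le1-p/2 .$$
Then $\Pr[j\in S,\ x_j=x]=(1-p)Q(x)$. So the set $S$ and the inputs of its members are distributed as in $\Pi(Q)$.

For fixed setup and inputs, let $d_i$ be the influences of $G(S)=T(\mathsf{Dec}(\omega_0,S,y_S))$ under these probabilities. Note that $d_i$ depends on $x_i$ only through $y_i$.

Define a function $D_{i,\xi}$ of the view as follows. In case (b), it is $d_i$. In case (a), it is the average of $d_i$ over the other inputs, whose reports the coalition can compute.

In both cases, fixing $S$ and the other inputs makes $G(S\cup i)-G(S\setminus i)$ a circuit of size $4s+O(1)$. A product of two such circuits is a probe. Hence both $D_{i,\xi}$ and $D_{i,\xi}^2$ belong to $\mathcal G$.

**Second moments.** Take expectations in Lemma 2. The factor $1-\pi(x_i)$ is at least $p/2$. The factor $\pi(x_i)$ changes the law of $x_i$ from $B$ to $Q$ and contributes $1-p$. By Jensen's inequality,
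$$\frac{p(1-p)}2\sum_i\mathbb E_{\xi,\,x\sim Q}\,\mathbb E\,D_{i,\xi}(Z_{i,\xi,x})^2\le\frac14 .$$
Applying Lemma 1 to $D_{i,\xi}^2$ gives, for every $x$,
$$\mathbb E\,D_{i,\xi}(Z_{i,\xi,x_0})^2\le e\,\big(\mathbb E\,D_{i,\xi}(Z_{i,\xi,x})^2+6\eta\big).$$
Combining these with the trivial bound $|D_{i,\xi}|\le1$ and $\eta\le1/(144n)$,
$$(1-p)^2\sum_i\mathbb E_{\xi,z}\,D_{i,\xi}(z)^2\le\min\Big\{n,\ \frac e{2p}+6en\eta\Big\}\le2\Lambda .\tag{2}$$

**The derivative.** Let $\Phi(Q)=\Pr[T(\Pi(Q))=1]$ and $v=P'-P$. The acceptance probability is multilinear in the $n$ input distributions. Use (1) for each user, and recall that $v$ has total mass zero. This gives
$$\partial_v\Phi(Q)=(1-p)\sum_i\sum_xv(x)\;\mathbb E_\xi\,\mathbb E\,D_{i,\xi}(Z_{i,\xi,x}).$$
By Lemma 1 and $\|v\|_1\le2$, this is within $12n\eta$ of
$$2\epsilon(1-p)\sum_i\mathbb E_{\xi,z}\big[D_{i,\xi}(z)\,\langle f,v\rangle\big],$$
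where $f$ is the query determined by $(i,\xi,z)$. Since $\sum_i\mathbb E_{\xi,z}\langle f,v\rangle^2=n\|v\|_F^2$, Cauchy–Schwarz and (2) bound its absolute value by $2\epsilon\sqrt{2n\Lambda}\,\|v\|_F$.

The set $\mathcal U$ is convex, so we may integrate along the segment from $P$ to $P'$. ∎

## 7 Security Analysis

**Ballast.**

**Theorem 5.** *Given its trusted setup, Ballast satisfies pure $\epsilon$-differential privacy against an unbounded coalition of the server and all other users.*

*Proof.* The coalition's view against user $i$ is a randomized function of $(\nu_j)_{j\notin\{0,i\}}$ and $e_{x_i}+\nu_i$. Condition on the former. The coordinates of $\nu_i$ remain independent, and each has mass function proportional to $\exp(-\frac\epsilon4(|u|+|u+w|))$ for some fixed integer $w$. A unit shift changes this by a factor of at most $e^{\epsilon/2}$. Changing $x_i$ shifts two coordinates. ∎

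**Echo.** Let $\bar x$ be the empirical distribution of Echo's $N$ inputs.

**Lemma 6.** *Fix any dataset and $\alpha\in(0,1/2)$, and put $\gamma=\epsilon^{-1}\sqrt{\ln(8|\mathcal N|/\alpha)/N}$. With probability at least $1-\alpha/4$,*
$$\|\hat Q-\bar x\|_F\le C\Big(\gamma+\min_{Q\in\mathcal N}\|Q-\bar x\|_F\Big).$$

*Proof.* We have $\mathbb E\,R(Q)=\|Q-\bar x\|_F^2-\|\bar x\|_F^2$. Let $Q^*$ attain the minimum in the statement. For fixed $Q$, the variables $z_j\langle f_j,Q-Q^*\rangle$ are independent, are bounded by $2$, and have second moment $\|Q-Q^*\|_F^2$.

Apply Bernstein's inequality and a union bound over $\mathcal N$. With probability at least $1-\alpha/4$, every $R(Q)-R(Q^*)$ is within $C(\gamma\|Q-Q^*\|_F+\gamma^2)$ of its mean. Since $R(\hat Q)\le R(Q^*)$,
$$\|\hat Q-\bar x\|_F^2\le\|Q^*-\bar x\|_F^2+C\gamma\big(\|\hat Q-\bar x\|_F+\|Q^*-\bar x\|_F\big)+C\gamma^2 .$$
Solving this quadratic inequality proves the lemma. ∎

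**Theorem 7 (Completeness of RR).** *Let $\alpha\in(0,1/2)$ and $\eta\le\alpha/(144n)$.*

*(i) Assume (a) or (b) of Theorem 4, and let $\mathcal P\subseteq\mathcal U$ be finite. If*
$$N\ge C\,n\Lambda\,\ln(8|\mathcal P|/\alpha)/\alpha^2,$$
*then Echo on i.i.d. inputs from any $P\in\mathcal P$ achieves $\mathbb E\operatorname{dist}_\Pi(\hat Q,P)\le\alpha$.*

*(ii) Assume $\Pi$ is locally private. If*
$$N\ge C\,(n\Lambda)^2\ln|\mathcal X|/\alpha^4,$$
*then the same holds for every distribution $P$. Moreover, $\mathbb E\operatorname{dist}_\Pi(\hat Q,\bar x)\le\alpha$ for every fixed dataset.*

*On i.i.d. inputs, in either case, no test distinguishes Echo's output from $\Pi(P)$ with advantage above $\alpha$, even if the test depends on $P$.*

*Proof.* Let $L=3\epsilon\sqrt{n\Lambda}$. Queries are bounded by $1$, so the empirical distribution $\hat P_t$ of $t$ samples from any $P$ satisfies
$$\mathbb E\|\hat P_t-P\|_F^2\le1/t .\tag{3}$$

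For (i), take $\mathcal N=\mathcal P$. Theorem 4, Lemma 6 and (3) give
$$\mathbb E\operatorname{dist}_\Pi(\hat Q,P)\le CL(\gamma+N^{-1/2})+12n\eta+\alpha/4\le\alpha .$$

For (ii), let $\mathcal N$ consist of the empirical distributions of all $t$-tuples, where $t=\lceil C'n\Lambda/\alpha^2\rceil$. By (3), every distribution is within $t^{-1/2}$ of $\mathcal N$; this is Maurey's argument [22]. Both distances in the statement therefore have expectation at most
$$CL(\gamma+t^{-1/2}+N^{-1/2})+12n\eta+\alpha/4 .$$
Choose $C'$ large and use $\ln|\mathcal N|\le t\ln|\mathcal X|$. ∎

The simulation also preserves adaptivity. Suppose users report in $r$ fixed batches, and the server sends each batch messages that depend on earlier reports. Let $s$ bound the total size of the users' and the server's circuits. Local privacy now refers to the joint view of everyone else just after user $i$ reports, for every fixing of their inputs and drop outs.

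**Corollary 8.** *Suppose an $r$-batch protocol is locally private with size parameter $2s$ and $\eta\le\alpha/(144nr)$. On i.i.d. inputs, an $r$-batch RR protocol with $\mathrm{poly}(n,r,1/\alpha)\cdot\ln|\mathcal X|$ users simulates it up to advantage $\alpha$ against tests of size $s$.*

*Proof.* Suppose $\hat Q_1,\dots,\hat Q_{t-1}$ have been learned. Regard batch $t$ as a one-shot protocol whose setup includes running the earlier batches on these distributions. Its server also holds the later users' setup strings, and it outputs its entire state.

This protocol is locally private. Finishing the execution with fixed later inputs and drop outs, and then applying a test, takes size at most $2s$. By Theorem 7(ii), fresh RR users can therefore learn $\hat Q_t$ so that replacing $P$ by $\hat Q_t$ in batch $t$ costs expected advantage at most $\alpha/r$. Sum over $t$. ∎

## 8 Robustness Analysis

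**Histograms.**

**Theorem 9.** *Let $k\ge2$, $p\le1/2$, $0\le m\le n$, and*
$$M=\min\Big\{\frac nk,\ \frac{\sqrt{1+m+pn}}{\epsilon}\Big\}.$$
*With a trusted setup, error $O(m+kM)$ is achievable with statistical local privacy. If $M\ge C$, every server-private one-shot protocol has error $\Omega(m+kM)$.*

*Proof of the upper bound.* Outputting zero has error at most $n$. It remains to show that Ballast has error $O(m+k\sqrt{1+m+pn}/\epsilon)$.

A user knows $k$ values of a random polynomial of degree at most $k$, so its value at any new point is uniform. Except with probability $m/|\mathbb F|\le1/20$, the accepted users are therefore exactly the set $A$ of users who send one of their own tokens. The masks make all tokens independent of the noise. Hence $A$ is independent of the noise.

Consider one coordinate. The law of $u_1$ is the discrete Laplace law, reweighted by the probability that $n$ independent discrete Laplace variables sum to $-u_1$. That probability is symmetric and log-concave in $u_1$, so it is nonincreasing in $|u_1|$. The reweighting can thus only decrease the second moment, and $V:=\mathbb E\,u_1^2\le32/\epsilon^2$.

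The $n+1$ values are exchangeable and sum to zero, so distinct values have covariance $-V/n$. Given $A$,
$$\mathbb E\Big(\sum_{i\in A}u_i\Big)^2=\frac{|A|(n+1-|A|)}{n}\,V\le(n+1-|A|)\,V .$$
Since $\mathbb E(n-|A|)\le m+pn$, Markov's inequality gives
$$\Big\|\sum_{i\in A}\nu_i\Big\|_1\le24k\sqrt{1+m+pn}/\epsilon$$
with probability at least $3/4$. On this event nothing wraps around modulo $q$. Each malicious user adds at most $2$ to the error.

*Proof of the lower bound.* Suppose the protocol has error $\Delta>0$. Let $m$ malicious users report as though they held the value $1$. The output is the same whether they all hold $1$ or all hold $2$, while the two targets are $2m$ apart. Hence $\Delta\ge m$.

**Reduction to random drop outs.** Select each user independently with probability $m/(20n)$ and make the selected users drop out. At most $m$ are selected, except with probability $1/20$.

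So the honest protocol is within $\Delta$ of its target with probability at least $0.6$ at a drop-out rate $p'$ satisfying $\max\{p,m/(20n)\}\le p'\le0.55$. We work at this rate. With $\Lambda'=\min\{n,1/p'\}$,
$$n/\Lambda'\ge(1+m+pn)/22 .\tag{4}$$

**A prior.** Draw $\theta_1,\dots,\theta_{k-1}$ independently and uniformly from $[\frac1{4k},\frac1{2k}]$. Put $\theta_k=1-\sum_{j<k}\theta_j\ge1/2$, and draw the inputs i.i.d. from $\theta$.

Let $h_j(x,S)$ count the users in $S$ who hold $j$. Let $\hat h_j$ be its estimate, and put $\sigma=4\Delta/(k-1)$. When the $\ell_1$ error is at most $\Delta$, at least three quarters of the bins $j<k$ have error at most $\sigma$. We can therefore fix $j<k$ for which the event $\mathcal E=\{|\hat h_j-h_j|\le\sigma\}$ has probability at least $0.45$.

**A ramp test.** Let $\varphi(u)$ be $(u+\sigma)/(2\sigma+1)$ clipped to $[0,1]$. This is an average of threshold functions. It is nondecreasing, and $\varphi(u+1)-\varphi(u)=1/(2\sigma+1)$ whenever $|u|\le\sigma$.

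Let $\psi(x';x)$ be the expectation of $\varphi(\hat h_j-h_j(x,S))$ when the protocol runs on $x'$. Write $x^{i\to a}$ for $x$ with its $i$-th entry set to $a$. Differentiating with $\theta_k$ absorbing the change gives
$$\frac{\partial}{\partial\theta_j}\,\mathbb E_\theta\,\psi(x;x)=\sum_i\mathbb E_\theta[I_i-J_i],\tag{5}$$
where
$$I_i=\psi(x^{i\to j};x^{i\to k})-\psi(x^{i\to k};x^{i\to k}),$$
$$J_i=\psi(x^{i\to j};x^{i\to k})-\psi(x^{i\to j};x^{i\to j}).$$
Neither quantity depends on $x_i$.

**Privacy bounds the $I_i$.** Apply Lemma 3 at $x$, with the tests centered at $x$. This gives
$$\sum_i\mathbb E_\theta I_i=\frac1{\theta_k}\,\mathbb E_\theta\sum_{i:x_i=k}I_i\le4\epsilon\sqrt{n\Lambda'}+12n\eta .$$

**Accuracy bounds the $J_i$.** The two centers in $J_i$ differ by $\mathbf 1[i\in S]$. Thus
$$\sum_i\mathbb E_\theta J_i=\frac1{\theta_j}\,\mathbb E_\theta\sum_{i:x_i=j}J_i\ge\frac{\mathbb E_\theta[h_j\mathbf 1_{\mathcal E}]}{\theta_j(2\sigma+1)} .$$
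The count $h_j$ is binomial with mean at least $0.45n\theta_j\ge0.1n/k$. Since $M\ge C$, we may assume $n\ge800k$. Chebyshev's inequality then gives $h_j\ge0.225n\theta_j$ except with probability $0.05$. Averaged over $\theta$, the last display is at least $0.09n/(2\sigma+1)$.

**Conclusion.** The function $\mathbb E_\theta\,\psi(x;x)$ takes values in $[0,1]$, and $\theta_j$ is uniform on an interval of length $1/(4k)$. So the average of (5) over $\theta$ is at least $-4k$. Hence
$$\frac{0.09\,n}{2\sigma+1}\le5k+4\epsilon\sqrt{n\Lambda'} .$$
By (4), $2\sigma+1\ge cM$. For $M\ge C$ this yields $\Delta=(k-1)\sigma/4=\Omega(kM)$. ∎

**General Tasks.** Consider an ideal version of verified RR. The server supplies a query, and the user supplies an input or drops out. Only the server learns the response, and the user learns nothing about the query. This is the functionality of Verity [5], extended with a hidden query.

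**Corollary 10.** *Let $\Pi$ be locally private with $\eta\le\alpha/(144n)$. Suppose a test $T_P$ accepts $\Pi((1-\mu)P+\mu H)$ with probability at least $\beta$, for every distribution $H$.*

*Run Echo from Theorem 7(ii) over ideal verified RR. Suppose at least $N$ reports arrive, at most a $\mu$ fraction of them are malicious, and the honest inputs are i.i.d. from $P$. Then $T_P$ accepts Echo's output with probability at least $\beta-2\alpha$.*

*Proof.* The submitted inputs are independent of the queries and the noise, so the fixed-dataset guarantee applies.

Obtain $P'$ from $\bar x$ by replacing each honest point mass with $P$. Then $P'$ has the form $(1-\mu)P+\mu H$. As in (3), $\mathbb E\|\bar x-P'\|_F^2\le1/N$. Theorem 4 now gives $\mathbb E\operatorname{dist}_\Pi(\bar x,P')\le\alpha$. ∎

## 9 Applications and Tightness

### 9.1 Applications

**Corollary 11.** *Let $\chi_1,\dots,\chi_K$, with $K\ge2$, be $\pm1$-valued functions that are centered and orthonormal under $B$. Put $P_j=(1+a\chi_j)B$ with $0<a\le1$. Suppose $\Pi(P_j)$ equals $j$ with probability at least $2/3$ for every $j$. Then*
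$$n\Lambda\ge K/(36a\epsilon)^2,$$
*provided $\Pi$ is locally private, or $\Pi$ is server-private and $a\le p/(2-2p)$.*

*Proof.* In either case $B$ and all the $P_j$ lie in $\mathcal U$. Bessel's inequality gives $\sum_j\|P_j-B\|_F^2\le a^2$. On average over $j$, the test "the output is $j$" distinguishes $\Pi(P_j)$ from $\Pi(B)$ with advantage at least $2/3-1/K\ge1/6$. Theorem 4 then gives $1/6\le3\epsilon a\sqrt{n\Lambda/K}+1/12$. ∎

**Selection and Parities.** Taking the $\chi_j$ to be the coordinates of $\{\pm1\}^d$ gives the selection bound in Section 1. Taking $\chi_w(x,y)=y\prod_{i\in w}x_i$ and $a=1$ gives parity learning under the uniform distribution. This needs $2^{\Omega(d)}$ users under local privacy at any drop-out rate. It needs $\Omega(2^d/\epsilon^2)$ users under server privacy when $p\ge2/3$. A trusted curator needs $O(d/\epsilon)$ [20].

**Large-Margin Halfspaces.** Let $\gamma\le0.01$ and $d=\lceil\gamma^{-2.2}\rceil$. Dagan and Feldman [12, Theorem 1] show that non-interactive $\epsilon$-LDP needs $\exp(\Omega(\gamma^{-0.2}))$ users to learn margin-$\gamma$ halfspaces over $\{\pm1\}^d$ with expected error $0.4$.

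The same bound, up to the constant in the exponent, holds for locally private one-shot protocols that output a circuit of error at most $0.1$ with probability $0.9$. To see this, hardwire into a test a sample that estimates the error of every possible output to within $0.05$. Let the test accept when the empirical error is at most $0.15$. Its size is polynomial in the output length and $d$, and we take $s$ at least this large. By Theorem 7(ii) with $\alpha=0.05$, Echo has expected error below $0.4$ with $O(n^4d)$ users.

### 9.2 Tightness of Theorem 7

**The factor $n\Lambda$ is necessary.** Let $p\le1/2$, and suppose $\theta=C\sqrt{1+pn}/(\epsilon n)\le1/2$. Ballast distinguishes a bit of mean $0$ from a bit of mean $\theta$ with probability $0.9$. LDP needs $\Omega(1/(\epsilon\theta)^2)=\Omega(n\Lambda)$ users for this [14].

**The factor $\log|\mathcal P|$ is necessary.** Let $p=0$. The users send one-hot vectors under uniform modular masks that sum to a secret vector of truncated discrete Laplace noise. For some $n$ depending only on $\epsilon$ and $\alpha$, this is locally private and always recovers a value that all users hold. In contrast, $N$ one-bit reports recover a uniform such value with probability at most $2^N/|\mathcal X|$.

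**Case (b) needs a restriction on $\mathcal U$.** Let $p\le1/d$ and split the users into groups of size $d+10$. Each group runs a private simultaneous messages protocol [15]. It solves for the parity consistent with the group's examples and reveals only RR on a random coordinate of the solution. This is server-private, and a constant fraction of the groups report in full. It learns parities under the uniform distribution with $\mathrm{poly}(d/\epsilon)$ users, which RR cannot do.

We do not know the best exponent in Theorem 7(ii), or when Echo can be made time-efficient.

## 10 Related Work

Ambainis et al. [1] introduced cryptographic RR, and Cheu et al. [10] proved that non-interactive LDP amplifies poisoning. Verity [5] and Sun et al. [24] study drop outs as an attack by users on accuracy. Here they are also an attack by the server on privacy.

It is known that a one-shot evaluator can recompute on other corrupted inputs [2, 18] and on other subsets of messages [3]. Lemma 3 is in the spirit of reconstruction from noisy subset sums [13]. For $p=0$, the quadratic loss in Theorem 4 parallels the hybrid argument of Cheu and Ullman [11] for statistical pan-privacy and shuffle privacy. The new ingredients are the use of drop-out influences to obtain the factor $\Lambda$, the use of rejection sampling in place of collusion, and the resulting simulation for arbitrary tasks.

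Kasiviswanathan et al. [20] characterized statistical LDP through statistical queries. In the central model, Ghazi et al. [16] separate computational from statistical privacy under strong assumptions. Theorem 7 limits any such gap for locally private one-shot protocols to a polynomial, on i.i.d. tasks with efficient tests.

Chan et al. [9] gave a fault-tolerant one-shot summation protocol whose error grows as the square root of the number of failures, times polylogarithmic factors. Vithana et al. [26] use anti-correlated Gaussian noise to handle drop outs and collusion. Ballast combines a pure-privacy version of that idea with the hidden noise of Verity and authenticated tokens in the style of one-time truth tables [19]. Theorem 9 shows that no cryptography improves on the square root in its range of parameters.

Secure aggregation avoids our lower bounds by letting users speak again [7] or by adding online helpers [6, 17].
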